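\documentclass[12pt,centertags,oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb,stmaryrd,mathrsfs,hyperref}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dist}{{\rm dist}}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}
\newcommand{\Ec}{\mathscr{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}\nolimits}
\newcommand{\fix}{\mathop{\mathrm{fix}}\nolimits}
\newcommand{\cyc}{\mathop{\mathrm{cyc}}\nolimits}
\newcommand{\Sym}{\mathop{\mathrm{Sym}}\nolimits}
\newcommand{\Inj}{\mathop{\mathrm{Inj}}\nolimits}
\newcommand{\Prob}{\mathop{\mathrm{Prob}}\nolimits}

\title[A short proof of the Dinh-Vu large deviation theorem]{A short proof of the Dinh-Vu large deviation theorem for random covariance matrices}
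\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short, self-contained proof of the large deviation bound of Dinh and Vu for the spectrum of $n^{-1}M^*M$, where $M$ is a $p\times n$ matrix, $p\le n$, with independent entries of mean 0, variance 1 and bounded fourth moments. The constants are explicit, and the estimate on intervals is now uniform in $p/n\in(0,1]$.
\end{abstract}

\maketitle

\noindent
{\bf MSC 2020:} 60B20, 33C45.

\medskip

\noindent
{\bf Keywords:} random covariance matrices, Marchenko-Pastur law, large deviations, Hoeffding decomposition, Laguerre polynomials.

\section{Introduction} \label{Intro}

Fix integers $1\le p\le n$. Consider a $p\times n$ matrix $M=[t_{ij}]$ with independent real or complex entries, not necessarily identically distributed, such that
\begin{equation} \label{eq_hyp}
\Ebf(t_{ij})=0,\qquad \Ebf(|t_{ij}|^2)=1,\qquad \Ebf(|t_{ij}|^4)\le\beta .
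\end{equation}
These conditions force $\beta\ge1$. Put $W:=M^*M$, and denote by $\mu_{p,n}$ {\it the empirical spectral distribution} of $n^{-1}W$, which gives mass $1/n$ to each eigenvalue, counted with multiplicity. With $\phi:=p/n$, $a:=(1-\sqrt\phi)^2$ and $b:=(1+\sqrt\phi)^2$, {\it the Marchenko-Pastur law} is
$$\mu_\phi:=(1-\phi)\delta_0+\frac{\sqrt{(x-a)(b-x)}}{2\pi x}\,\one_{[a,b]}(x)\,dx .$$
The approximation of $\mu_{p,n}$ by $\mu_\phi$ goes back to Marchenko-Pastur \cite{MP}. See Bai-Silverstein \cite{BS} for the general theory, and Cacciapuoti-Maltsev-Schlein \cite{CMS} and G\"otze-Tikhomirov \cite{GT} for local laws and rates of convergence under stronger moment conditions.

Assuming only (\ref{eq_hyp}), Dinh-Vu \cite{DV} proved that a deviation of $\mu_{p,n}$ from $\mu_\phi$ is exponentially unlikely. They measure it as follows. If $\mu,\mu'$ are compactly supported probability measures on $\C$, with logarithmic potentials $u(z):=\int\log|z-x|\,d\mu(x)$ and $u'(z):=\int\log|z-x|\,d\mu'(x)$, then
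$$\dist(\mu,\mu'):=\int_\C |u(z)-u'(z)|\,\frac{d\Leb(z)}{\pi(1+|z|^2)^2}\cdot$$
This is the $L^1$ distance between the potentials for the Fubini-Study form. We will prove their theorem in the following form.

\begin{theorem} \label{th_main}
Let $1\le p\le n$, and let $M$ have independent entries satisfying {\rm(\ref{eq_hyp})}. For each $\delta>0$ one can find a set $\Ec_{p,n}(\delta)$ of $p\times n$ matrices with
$$\Prob(M\in\Ec_{p,n}(\delta))\le 10\,p^2e^\beta e^{-\delta n/500}$$
such that, whenever $M\notin\Ec_{p,n}(\delta)$,
$$\dist(\mu_{p,n},\mu_\phi)\le\delta\qquad\text{and}\qquad |\mu_{p,n}(I)-\mu_\phi(I)|\le\sqrt\delta\quad\text{for all intervals } I\subset\R .$$
\end{theorem}

In \cite[Th.~1.1]{DV}, the probability is bounded by $A_1n^{A_1}e^\beta e^{-A_2\delta n}$ with universal constants $A_1,A_2$, and the error on intervals is $\sqrt\delta/(1-\phi)$. So that statement follows with $A_1=10$ and $A_2=1/500$. As the factor $1/(1-\phi)$ has disappeared, the estimate on intervals also applies to square matrices.

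The proof is built on a single random variable. For $P(z):=\det(z-MM^*)$, it is
\begin{equation} \label{eq_N}
N(P):=\frac1{p!\,n!}\int_0^\infty |P(z)|^2z^{n-p}e^{-z}\,dz .
\end{equation}
In Section \ref{section_Laguerre}, we show deterministically that both conclusions of the theorem hold once $2+3N(P)\le e^{\delta n/500}$. In Section \ref{section_det}, we center the products of two entries of a same row of $M$. This turns $P$ into a sum of Laguerre polynomials with orthogonal random coefficients, and Pythagoras' theorem gives $\Ebf(N(P))\le3p^2e^\beta$. Markov's inequality then concludes.

These two steps remove the long parts of the original proof. Centering replaces the auxiliary sums and the induction of \cite[Lemmas 3.5--3.7, 3.9]{DV}. Since only an integral of $|P|^2$ is needed, we use neither the saddle point estimate for Laguerre polynomials \cite[Prop.~2.1]{DV}, nor the discretization and the Markov brothers' inequality of \cite[Th.~3.10]{DV}. No result of \cite{Dinh,DV} is assumed.

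Several ideas below come from earlier work. The plan of passing from a second moment of $P$ to potentials, and then using a conformal map, the submean inequality and cut-off functions, is that of Dinh \cite{Dinh} and Dinh-Vu \cite{DV}. The potential of $\mu_\phi$ on $[a,b]$, and the count of cycles up to orientation used in Lemma \ref{lemma_variance}, also appear in \cite{DV}. Proposition \ref{prop_zeros} is an inequality of Erd\H os-Tur\'an type \cite{ET}; the use of a mean of $\log^+$ instead of a supremum in such inequalities is found in Mignotte \cite{Mignotte} and Soundararajan \cite{Sound}. Our expansion of $P$ is a Hoeffding decomposition \cite{Hoeffding}, whose constant term is the known formula for $\Ebf(P)$, see Forrester-Gamburd \cite{FG}. Its closest relative is the recent work of Koehler-Leung \cite{KL} on Wigner matrices. They expand the characteristic polynomial in centered terms after a resummation over matchings, and deduce the semicircle law from second moments and the submean inequality. Second moments of characteristic polynomials are also used to bound spectral radii by Bordenave-Chafa\"\i-Garc\'\i a-Zelada \cite{BCG} and, through Jensen's formula, by Mohanty-Rajaraman \cite{MR}. Finally, for i.i.d.\ entries which are real or have i.i.d.\ real and imaginary parts, K\"osters \cite{Kosters} obtained an exact generating function for $\Ebf(P(z)^2)$ from a system of recursions.

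\section{Laguerre weight and Marchenko-Pastur law} \label{section_Laguerre}

Nothing is random in this section. Put $\alpha:=n-p$. For $m\ge0$, {\it the monic Laguerre polynomial} of degree $m$ is
\begin{equation} \label{eq_Laguerre}
\ell_m(z):=\sum_{j=0}^m(-1)^j\binom mj\frac{(m+\alpha)!}{(m+\alpha-j)!}\,z^{m-j}.
\end{equation}
Leibniz's rule gives $\ell_m(z)z^\alpha e^{-z}=(-d/dz)^m(z^{m+\alpha}e^{-z})$. Integrating by parts $m$ times, we get the classical identity
\begin{equation} \label{eq_norm}
\int_0^\infty\ell_m(z)^2z^\alpha e^{-z}\,dz=m!\int_0^\infty z^{m+\alpha}e^{-z}\,dz=m!\,(m+\alpha)! .
\end{equation}
This is all we need to know about these polynomials. It shows that $N(\ell_p)=1$, which explains the normalization in (\ref{eq_N}). The main estimate of the section says that $N(P)$ controls the distribution of the zeros of $P$.

\begin{proposition} \label{prop_zeros}
Let $P$ be a monic polynomial of degree $p$ with real zeros $z_1,\ldots,z_p$. Define $N(P)$ by {\rm(\ref{eq_N})}, and
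$$\mu:=(1-\phi)\delta_0+\frac1n\sum_{k=1}^p\delta_{z_k/n},\qquad \epsilon:=\frac1{2n}\log\big(2+3N(P)\big).$$
Then $\dist(\mu,\mu_\phi)\le1000\,\epsilon$, and $|\mu(I)-\mu_\phi(I)|\le26\sqrt\epsilon$ for every interval $I\subset\R$.
\end{proposition}

Write $\nu:=\mu-\mu_\phi$ and $v(z):=\int\log|z-x|\,d\nu(x)$. With $c:=\sqrt\phi$, consider the Joukowski map
$$J(w):=(1-cw)(1-c/w)=1+\phi-c(w+1/w).$$
It sends $\{0<|w|<1\}$ conformally onto $\C\setminus[a,b]$. As $\theta$ goes from $0$ to $\pi$, the point
\begin{equation} \label{eq_x}
x=J(e^{i\theta})=|1-ce^{i\theta}|^2=1+\phi-2c\cos\theta
\end{equation}
goes from $a$ to $b$, and $dx/d\theta=2c\sin\theta=\sqrt{(x-a)(b-x)}$. So in the variable $\theta\in(0,\pi)$, the non-atomic part of $\mu_\phi$ is $\rho(\theta)d\theta$, where
\begin{equation} \label{eq_rho}
2\pi\rho(\theta)=\frac{(x-a)(b-x)}x=1+\phi+2c\cos\theta-(1-\phi)\frac{1-c^2}{|1-ce^{i\theta}|^2}\cdot
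\end{equation}
We used here $a+b=2(1+\phi)$ and $ab=(1-\phi)^2$. The last fraction is the Poisson kernel at the point $c$, and the term containing it is absent when $\phi=1$. The function $\rho$ is even, satisfies $0\le\rho\le1$, and has integral $\phi$ on $(0,\pi)$.

\begin{lemma} \label{lemma_F}
For $0<|w|<1$, we have $n\,v(J(w))=\log|F(w)|$, where
$$F(w):=\Big(\frac{-w}{cn}\Big)^pP(nJ(w))\,(1-cw)^{n-p}e^{ncw}.$$
The function $F$ is entire and $F(0)=1$.
\end{lemma}
\proof
The second assertion holds because $P$ is monic of degree $p$ and $-wJ(w)/c$ is a polynomial equal to $1$ at $0$. For the first one, the factorization
$$J(w)-J(e^{i\theta})=-\frac cw(1-we^{i\theta})(1-we^{-i\theta})$$
gives
\begin{align*}
\int_0^\pi\log|J(w)-J(e^{i\theta})|\,\rho(\theta)\,d\theta
&=\phi\log\frac c{|w|}+\int_{-\pi}^\pi\log|1-we^{i\theta}|\,\rho(\theta)\,d\theta\\
&=\phi\log\frac c{|w|}-c\Re w-(1-\phi)\log|1-cw| .
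\end{align*}
In the second line, the terms $1+\phi+2c\cos\theta$ of (\ref{eq_rho}) were integrated using the series $\log|1-we^{i\theta}|=-\Re\sum_{k\ge1}w^ke^{ik\theta}/k$, and the last term using Poisson's formula. Subtracting the result from $n^{-1}\log|n^{-p}P(nJ(w))|$ gives $v(J(w))$.
\endproof

\begin{lemma} \label{lemma_circle}
For every $0<r<1$, we have
$$\int_{-\pi}^\pi|v(J(re^{i\theta}))|\,d\theta\le4\pi\epsilon .$$
\end{lemma}
\proof
Put $z:=nJ(e^{i\theta})$ for $0<\theta<\pi$. By (\ref{eq_x}),
$$|F(e^{i\theta})|^2=\frac{e^{p+n}}{p^pn^n}\,P(z)^2z^{n-p}e^{-z}\qquad\text{and}\qquad dz=2\sqrt{pn}\,\sin\theta\,d\theta .$$
Stirling's bound $k!\le e\sqrt k\,(k/e)^k$, for $k=p$ and $k=n$, therefore yields
$$\int_0^\pi|F(e^{i\theta})|^2\,2\sin\theta\,d\theta\le e^2N(P).$$
Write $\log^+:=\max(\log,0)$. Since $\int_0^\pi\log(2\sin\theta)\,d\theta=0$, the concavity of the logarithm gives
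\begin{align*}
\frac2\pi\int_0^\pi\log^+|F(e^{i\theta})|\,d\theta
&\le\frac1\pi\int_0^\pi\log\Big[\big(1+|F(e^{i\theta})|^2\big)\,2\sin\theta\Big]d\theta\\
&\le\log\frac{4+e^2N(P)}\pi\le2n\epsilon .
\end{align*}
As $|F(e^{i\theta})|$ is even in $\theta$, the mean of $\log^+|F|$ on the unit circle is at most $n\epsilon$.

The circular means of a subharmonic function increase with the radius. Hence, on the circle $|w|=r$, the mean of $\log^+|F|$ is at most $n\epsilon$, and the mean of $\log|F|$ is at least $\log|F(0)|=0$. So the mean of $n|v\circ J|=2\log^+|F|-\log|F|$ is at most $2n\epsilon$.
\endproof

\noindent
{\bf End of the proof of Proposition \ref{prop_zeros}.}
For $0<|w|=r<1$, we have $|J'(w)|\le2c/r^2$ and $c/r\le|J(w)|+3$. By Cauchy-Schwarz, the latter implies $1+c^2/r^2\le11(1+|J(w)|^2)$. Thus
$$\frac{|J'(w)|}{1+|J(w)|^2}\le\frac{22c}{r^2+c^2}\cdot$$
The change of variable $z=J(re^{i\theta})$ and Lemma \ref{lemma_circle} now give the first assertion:
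$$\dist(\mu,\mu_\phi)\le4\epsilon\int_0^1\Big(\frac{22c}{r^2+c^2}\Big)^2r\,dr\le968\,\epsilon .$$

For the second one, it suffices to show that $\nu(I)\ge-13\sqrt\epsilon$ for every interval $I$, bounded or not. Indeed, $\nu(\R)=0$, and $\R\setminus I$ is a disjoint union of at most two intervals.

The even function $\Phi(\zeta):=J(e^{i\zeta})=1+\phi-2c\cos\zeta$ maps the strip $0<\Re\zeta<\pi$ conformally onto $(\C\setminus\R)\cup(a,b)$. Consider the interval $T:=\{\theta\in(0,\pi):\Phi(\theta)\in I\}$, and put $\eta:=3\sqrt\epsilon$. Choose smooth functions $f,g:\R\to[0,1]$ with $|f''|,|g''|\le5\eta^{-2}$ such that
\begin{itemize}
\item $f$ has compact support in $T$, and $f=1$ on $T$ outside a set of length at most $2\eta$;
\item $g$ has support in $[-\eta,\eta]$, and $g(0)=1$.
\end{itemize}
They are obtained by mollifying transitions between $0$ and $1$ made of two parabolic arcs over a total length $0.9\,\eta$. If $T$ has length at most $2\eta$, we just take $f=0$.

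Define $\chi(\Phi(\theta+is)):=f(\theta)g(s)$ for $0<\theta<\pi$ and $s\in\R$, and extend $\chi$ by $0$. This function is smooth with compact support in $\C$, and $\chi\le\one_I$ on $\R$. The atom of $\mu_\phi$ cancels in $\nu$, so $\nu$ is a positive measure minus the image of $\rho(\theta)d\theta$. Hence
$$\nu(I)-\int\chi\,d\nu\ge-\int_T(1-f)\rho\,d\theta\ge-2\eta .$$
On the other hand, $\Delta v=2\pi\nu$ in the sense of distributions, and the integral $\int v\,\Delta\chi\,d\Leb$ is conformally invariant. Using the evenness of $\Phi$, and then Lemma \ref{lemma_circle} with $r=e^{-s}$, we get
\begin{align*}
\Big|\int\chi\,d\nu\Big|
&=\frac1{2\pi}\Big|\int_{-\eta}^\eta\int_0^\pi v(\Phi(\theta+is))\big[f''(\theta)g(s)+f(\theta)g''(s)\big]\,d\theta\,ds\Big|\\
&\le\frac{10}{2\pi\eta^2}\int_0^\eta\int_{-\pi}^\pi|v(\Phi(\theta+is))|\,d\theta\,ds\le\frac{20\,\epsilon}\eta\cdot
\end{align*}
So $\nu(I)\ge-2\eta-20\epsilon/\eta\ge-13\sqrt\epsilon$, as required.
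\hfill$\square$

\section{Characteristic polynomial of random covariance matrices} \label{section_det}

We return to the random matrix $M$ of Theorem \ref{th_main} and to $P(z):=\det(z-MM^*)$. The only probabilistic input of the theorem is the next bound.

\begin{proposition} \label{prop_moment}
We have $\Ebf(N(P))\le\binom{p+2}2e^\beta$.
\end{proposition}

Write $\llbracket1,m\rrbracket:=\{1,\ldots,m\}$. For $R\subset\llbracket1,p\rrbracket$, let $\Sym(R)$ be the group of permutations of $R$, and $\Inj(R)$ the set of injective maps from $R$ to $\llbracket1,n\rrbracket$. We introduce the centered variables
$$y_i(j,l):=t_{ij}\bar t_{il}-\one_{j=l},$$
which depend only on the $i$-th row of $M$, and the sums
\begin{equation} \label{eq_X}
X_R:=\sum_{\tau\in\Inj(R)}\ \sum_{\sigma\in\Sym(R)}\sgn(\sigma)\prod_{i\in R}y_i\big(\tau(i),\tau\sigma(i)\big),\qquad X_\varnothing:=1 .
\end{equation}

\begin{lemma} \label{lemma_expansion}
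We have
$$P(z)=\sum_{R\subset\llbracket1,p\rrbracket}(-1)^{|R|}X_R\,\ell_{p-|R|}(z),$$
and $\Ebf(X_R\overline{X_{R'}})=0$ whenever $R\ne R'$.
\end{lemma}
\proof
Start from $P(z)=\sum_S(-1)^{|S|}D_Sz^{p-|S|}$, where $D_S$ is the principal minor of $MM^*$ indexed by $S\subset\llbracket1,p\rrbracket$. The Cauchy-Binet formula reads
$$D_S=\sum_{\tau\in\Inj(S)}\ \sum_{\sigma\in\Sym(S)}\sgn(\sigma)\prod_{i\in S}t_{i,\tau(i)}\,\bar t_{i,\tau\sigma(i)} .$$
As $\tau$ is injective, the $i$-th factor equals $y_i(\tau(i),\tau\sigma(i))+\one_{\sigma(i)=i}$. Expand the product, and call $R$ the set of indices where the first summand is chosen. Only those $\sigma$ which fix each point of $S\setminus R$ contribute. Each element of $\Inj(R)$ has $(n-|R|)!/(n-|S|)!$ extensions in $\Inj(S)$. Therefore,
$$D_S=\sum_{R\subset S}\frac{(n-|R|)!}{(n-|S|)!}\,X_R .$$
A set $R$ of cardinality $k$ lies in $\binom{p-k}j$ sets $S$ of cardinality $k+j$. Comparing with (\ref{eq_Laguerre}) for $m=p-k$, we see that the coefficient of $X_R$ in $P$ is $(-1)^k\ell_{p-k}$.

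If $R\ne R'$, some index $i$ belongs to exactly one of these sets. In each term of $X_R\overline{X_{R'}}$, the $i$-th row then occurs in a single factor, which has mean $0$. Since the rows are independent, the term has mean $0$.
\endproof

\begin{lemma} \label{lemma_variance}
If $|R|=k$, then
$$\Ebf(|X_R|^2)\le\frac{n!}{(n-k)!}\,(k+1)!\,e^\beta .$$
\end{lemma}
\proof
We claim that
\begin{equation} \label{eq_cov}
\big|\Ebf\big(y_i(j,l)\overline{y_i(j',l')}\big)\big|\le
\begin{cases}
0&\text{if }\{j,l\}\ne\{j',l'\},\\
1&\text{if }\{j,l\}=\{j',l'\}\text{ and }j\ne l,\\
\beta&\text{if }j=l=j'=l'.
\end{cases}
\end{equation}
In the first case, some entry of $M$ occurs in only one of the two factors, and integrating that factor with respect to this entry gives $0$. The other cases follow from Cauchy-Schwarz and (\ref{eq_hyp}).

Fix a term $(\tau,\sigma)$ of (\ref{eq_X}). Let $\fix(\sigma)$ be the number of fixed points of $\sigma$, and $\cyc(\sigma)$ the number of its cycles of length at least $2$. By (\ref{eq_cov}) and the independence of the rows, the scalar product in $L^2$ of this term with a term $(\tau',\sigma')$ has modulus at most $\beta^{\fix(\sigma)}$, and it vanishes unless
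\begin{equation} \label{eq_match}
\{\tau'(i),\tau'\sigma'(i)\}=\{\tau(i),\tau\sigma(i)\}\qquad\text{for all }i\in R .
\end{equation}
Assume (\ref{eq_match}). If $\tau'(i)=\tau\sigma(i)$ and $\sigma(i)\ne i$, the injectivity of $\tau'$ forces $\tau'(\sigma(i))=\tau\sigma(\sigma(i))$. So on each cycle of $\sigma$, either $\tau'=\tau$ or $\tau'=\tau\sigma$. Moreover, $\tau'$ determines $\sigma'$ through (\ref{eq_match}). Hence at most $2^{\cyc(\sigma)}$ pairs $(\tau',\sigma')$ satisfy (\ref{eq_match}), and
$$\Ebf(|X_R|^2)\le\frac{n!}{(n-k)!}\sum_{\sigma\in\Sym(R)}\beta^{\fix(\sigma)}2^{\cyc(\sigma)} .$$

If every cycle, including those of length $1$, is given the weight $2$, the permutations of $m$ points have total weight $(m+1)!$. This follows by induction: the $m$-th point either forms a new cycle or is inserted after one of the $m-1$ others, which multiplies the total by $2+(m-1)$. Choosing first the $q$ fixed points of $\sigma$, we conclude that
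$$\sum_{\sigma\in\Sym(R)}\beta^{\fix(\sigma)}2^{\cyc(\sigma)}\le\sum_{q=0}^k\binom kq\beta^q\,(k-q+1)!\le(k+1)!\sum_{q=0}^k\frac{\beta^q}{q!}\le(k+1)!\,e^\beta ,$$
which is the required bound.
\endproof

\noindent
{\bf End of the proof of Proposition \ref{prop_moment}.}
For real $z$, Lemma \ref{lemma_expansion} gives
$$\Ebf(|P(z)|^2)=\sum_R\Ebf(|X_R|^2)\,\ell_{p-|R|}(z)^2 .$$
We integrate against $z^{n-p}e^{-z}dz$. By (\ref{eq_norm}) and Lemma \ref{lemma_variance},
$$\Ebf(N(P))\le\frac1{p!\,n!}\sum_{k=0}^p\binom pk\frac{n!\,(k+1)!\,e^\beta}{(n-k)!}\,(p-k)!\,(n-k)!=e^\beta\sum_{k=0}^p(k+1),$$
and the last sum equals $\binom{p+2}2$.
\hfill$\square$

\medskip\noindent
{\bf End of the proof of Theorem \ref{th_main}.}
Let $\Ec_{p,n}(\delta)$ be the open set of matrices for which $2+3N(P)>e^{\delta n/500}$. Since $\binom{p+2}2\le3p^2$ and $\beta\ge1$, Proposition \ref{prop_moment} and Markov's inequality give
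$$\Prob(M\in\Ec_{p,n}(\delta))\le(2+9p^2e^\beta)\,e^{-\delta n/500}\le10\,p^2e^\beta e^{-\delta n/500}.$$
The eigenvalues of $W=M^*M$ are those of the Hermitian matrix $MM^*$ together with $n-p$ zeros. So Proposition \ref{prop_zeros} applies to $P$ with $\mu=\mu_{p,n}$. For $M\notin\Ec_{p,n}(\delta)$, we have $\epsilon\le\delta/1000$. Hence $\dist(\mu_{p,n},\mu_\phi)\le\delta$, and $|\mu_{p,n}(I)-\mu_\phi(I)|\le26\sqrt{\delta/1000}\le\sqrt\delta$ for every interval $I$.
\hfill$\square$

\end{document}
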